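# Ranking Agents Before the Response Graph Is Known: A Square-Root Law for α-Rank in Smoothed Games

Claude

*Autonomous unpublished manuscript*

## Abstract

This paper studies how many noisy matches are needed to rank agents with infinite-α α-Rank. The guarantees of Rowland et al. recover every edge of the response graph, so their cost is set by the smallest payoff gap. We show that in smoothed games the ranking is determined much earlier. The model has $N$ payoffs, generated by independent random variables whose densities spread them out at scale $\Delta$. It includes Gaussian perturbations of arbitrary many-player games.

If all comparisons with gap below $\tau$ are left to an adversary, the ranking intervals typically have total width $\tilde O(\tau\sqrt N/\Delta)$. Stopping when these intervals are narrow gives an algorithm that is $\varepsilon$-accurate with high probability on every game without ties. On smoothed games it typically uses $\tilde O(N^{3/2}/(\varepsilon\Delta^2))$ matches, whereas recovering the graph can require $\Omega(N^2/\Delta^2)$.

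For $\varepsilon$ between about $N^{-1/2}$ and a small constant, a family of two-player games shows that the width bound and the number of matches per profile are optimal up to logarithms. The total is likewise optimal among algorithms that certify individual comparisons.

## 1 Introduction

α-Rank [1] evaluates agents through the stationary distribution of a random walk on the response graph of a game. It applies to general-sum, many-player and intransitive interactions. In practice the payoffs must be estimated from expensive matches.

Rowland et al. [2] initiated the statistical study of this problem. They gave a static sample complexity bound, an adaptive algorithm called ResponseGraphUCB, and a method for turning payoff intervals into ranking intervals. In the infinite-α regime, both of their sampling guarantees require every payoff comparison to be resolved. A large game has very small gaps even when its payoffs are well spread: if neighbouring payoffs are typically $\Delta$ apart, the closest pair among $N$ payoffs is about $\Delta/N$ apart.

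Their experiments suggest that the distribution of gaps governs the reliability of a ranking. This raises the question of how many comparisons can safely be left open. Perturbation bounds do not answer it, because the walk may mix exponentially slowly and reversing one edge can move all of its stationary mass.

We answer the question for smoothed games, with no assumption of low rank, transitivity or fast mixing. First, we prove that payoff accuracy of about $\Delta/\sqrt N$ suffices, although about $\sqrt N$ comparisons may then remain open. The reason is that the response graph most favourable to a given profile is statistically almost indistinguishable from the true one. Second, we use ranking intervals as a stopping rule and obtain guarantees that do not involve the minimum gap. Third, we prove lower bounds. At constant confidence, the worst-case costs over the model are as follows.

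| Goal | Matches at the most-played profile | Matches in total |
|---|---|---|
| Response graph | $\Omega(N^2/\Delta^2)$ | $\Omega(N^2/\Delta^2)$ |
| $\varepsilon$-accurate ranking | $\tilde\Theta(N/(\varepsilon^2\Delta^2))$ | $\tilde O(N^{3/2}/(\varepsilon\Delta^2))$, tight for comparison-certifying algorithms |

The lower bounds use two-player games, in the parameter range of Theorem 6.1.

## 2 Preliminaries

This section fixes the model. Appendix A discusses related work. Throughout, $c$ and $C$ are positive absolute constants, and $\tilde O$ hides logarithmic factors in all parameters.

**Games and matches.** There are $K\ge2$ players, each with at least two strategies. Let $S$ be the set of strategy profiles, $\mathbf M^k(s)$ the expected payoff of player $k$ at $s$, and $N=K|S|$. A match at $s$ returns an outcome for each player $k$, with mean $\mathbf M^k(s)$ and 1-sub-Gaussian noise. Different matches are independent.

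An *edge* joins two profiles that differ in one player's strategy. Its *gap* is the absolute difference between that player's two payoffs. Let $E$ be the set of edges and $U_\tau$ the set of edges with gap at most $\tau$. A game is *tie-free* if all gaps are positive. Its *response graph* directs each edge towards the higher payoff. We label the endpoints of each edge as $e=(u,v)$ and encode an orientation by $x\in\{\pm1\}^E$, where $x_e=1$ means $u\to v$.

**α-Rank.** For a perturbation $\zeta\in(0,1/2)$, consider the continuous-time chain with rate $1-\zeta$ along each directed edge and rate $\zeta$ against it. Its stationary distribution $\pi_x$ is the perturbed infinite-α α-Rank used in [2, 3].

For $\zeta=0$, we define $\pi_x$ as the limit as $\zeta\downarrow0$, which exists because the entries are bounded rational functions of $\zeta$. If $x$ has a single sink strongly connected component, this is the stationary distribution of the unperturbed walk and also the limit of finite-α α-Rank. All our upper bounds hold uniformly over $\zeta\in[0,1/2)$.

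An estimate $\hat\pi$ of $\pi$ is *$\varepsilon$-accurate* if $\|\hat\pi-\pi\|_1\le\varepsilon$ and

$$\operatorname{sign}(\hat\pi(s)-\hat\pi(t))=\operatorname{sign}(\pi(s)-\pi(t))$$

for all but an $\varepsilon$ fraction of pairs $\{s,t\}$. The second condition bounds the normalized Kendall distance, however close the scores are.

**Ranking uncertainty.** For $U\subseteq E$, let $[x]_U$ be the set of orientations that agree with $x$ outside $U$. Define

$$W(x,U)=\sum_{s\in S}\Big(\max_{z\in[x]_U}\pi_z(s)-\min_{z\in[x]_U}\pi_z(s)\Big).$$

This is the total width of the ranking intervals of [2, Section 5] when the edges in $U$ are uncertain. Let $D(x,U)$ be the fraction of pairs $\{s,t\}$ for which $\operatorname{sign}(\pi_z(s)-\pi_z(t))$ is not constant on $[x]_U$. Both quantities are nondecreasing in $U$. If both are at most $\varepsilon$, then $\pi_z$ is $\varepsilon$-accurate for every $z\in[x]_U$.

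**Smoothed games.** We replace the minimum-gap assumption by its counterpart in expectation.

**Definition 2.1.** Let $0<\Delta\le1$. A random game is *$\Delta$-spread* if there are at most $N$ independent real random variables $Z_a$, with densities $p_a$, such that:

1. The deviating player's payoff difference across each edge is $Z_a-Z_b$ for a fixed pair $a\ne b$, and distinct edges use distinct unordered pairs. We call such indices *neighbours* and write $a\sim b$.
2. $\sum_{b\sim a}p_b(z)\le1/\Delta$ for all $a$ and $z$.
3. Each $p_a$ has total variation at most $2/\Delta$.

For example, take any game with at most $n$ strategies per player. Add independent noise to each payoff, with a unimodal density bounded by $1/\sigma$, where $\sigma\le1$. The result is $(\sigma/n)$-spread. A two-player constant-sum game, perturbed in this way once per profile so that it stays constant-sum, is $(\sigma/2n)$-spread.

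A $\Delta$-spread game is almost surely tie-free, and condition 2 gives

$$\mathbb E|U_\tau|\le N\tau/\Delta. \tag{1}$$

## 3 Sample complexity without a minimum gap

We begin with the setting in which every profile is played equally often. Proofs for this section and the next are in Appendix C.

**Theorem 3.1 (Static sampling).** Let the game be $\Delta$-spread, and let $\varepsilon,\beta,\delta\in(0,1)$. Suppose each profile is played

$$\ell\ \ge\ C\,\frac{N\log^2(N/(\varepsilon\beta))\,\log(2N/\delta)}{\varepsilon^2\beta^2\Delta^2}$$

times. Then the α-Rank of the empirical payoff table, with ties broken arbitrarily, is $\varepsilon$-accurate with probability at least $1-\beta-\delta$.

Here $\beta$ accounts for the draw of the game and $\delta$ for the match outcomes. By comparison, a minimum gap of order $\Delta/N$ in [2, Theorem 3.2] leads to order $N^2/\Delta^2$ matches per profile.

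## 4 Adaptive ranking with early stopping

The guarantee above relies on the random model. We next give an algorithm that needs the model only for its cost bound, and does not need to know $\Delta$.

**Problem statement.** Given $\varepsilon$ and $\delta$, choose matches adaptively and return an estimate that is $\varepsilon$-accurate with probability at least $1-\delta$ on every tie-free game.

**Algorithm 1: RankingUCB$(\varepsilon,\delta)$**

1. Set $U=E$ and let $\hat x$ be any orientation.
2. For phases $i=1,2,\dots$, put $\rho_i=2^{-i}$ and $\ell_i=\lceil2\rho_i^{-2}\log(4Ni^2/\delta)\rceil$, and do the following.
   - Play each endpoint of an edge in $U$ until it has been played $\ell_i$ times in total.
   - For each edge in $U$ whose empirical gap exceeds $2\rho_i$, record its empirical direction in $\hat x$ and remove it from $U$.
   - If $W(\hat x,U)\le\varepsilon$ and $D(\hat x,U)\le\varepsilon$, return $\pi_{\hat x}$.

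The sampling scheme is a phased form of ResponseGraphUCB. The difference is the stopping test, since ResponseGraphUCB waits until $U$ is empty.

**Theorem 4.1 (Correctness).** On every tie-free game, with probability at least $1-\delta$, RankingUCB stops and returns an $\varepsilon$-accurate estimate. For rational $\zeta$, each stopping test takes time polynomial in $N$ and the bit length of $\zeta$.

**Theorem 4.2 (Sample complexity).** On a $\Delta$-spread game, for every $\beta\in(0,1)$, with probability at least $1-\beta-\delta$, RankingUCB plays

$$\tilde O\!\left(\frac{N^{3/2}}{\varepsilon\beta^2\Delta^2}\right)\text{ matches in total, and }\ \tilde O\!\left(\frac{N}{\varepsilon^2\beta^2\Delta^2}\right)\text{ at any one profile.}$$

## 5 A square-root law for uncertainty propagation

Both sample complexity bounds follow from the next result. Proofs for this section are in Appendix B.

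**Theorem 5.1 (Square-root law).** Let $x$ be the response graph of a $\Delta$-spread game. For $0<\tau\le\Delta$ and $0<\varepsilon\le1$,

$$\mathbb P\big(\max\{W(x,U_\tau),D(x,U_\tau)\}>\varepsilon\big)\le\frac{C\tau}{\varepsilon\Delta}\sqrt{N\,\log N\,\log(2\Delta/\tau)}.$$

A union bound using (1) has $N$ in place of $\sqrt N$. Savings of this kind are familiar for monotone functions of independent bits. α-Rank is not monotone, since the direction of an edge that favours a profile depends on the other edges. The following identity takes the place of monotonicity.

**Theorem 5.2 (Law of the extremal response graphs).** Fix $r:S\to\mathbb R$ and put $f(z)=\sum_s\pi_z(s)r(s)$. Let $x$ be uniformly random on a set of edges $B$ and fixed elsewhere. Independently of $x$, let $U\subseteq B$ contain each $e$ independently with probability $\theta_e$.

There are functions $y_e$, for $e\in B$, such that the $y_e(x)$ are independent fair signs and the following holds. A maximizer $x^+$ and a minimizer $x^-$ of $f$ on $[x]_U$ can be chosen whose laws have densities

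$$L^\pm(z)=\prod_{e\in B}\big(1\pm\theta_e\,y_e(z)\big)$$

with respect to the law of $x$.

In particular, the $\chi^2$-divergence of $x^\pm$ from $x$ is exactly $\prod_e(1+\theta_e^2)-1$. An optimizer who controls $\sum_e\theta_e$ edges on average therefore barely changes the law of the graph, as long as $\sum_e\theta_e^2$ is small.

The edges of a response graph are not independent, because they share payoffs. A multiscale conditioning argument reduces Theorem 5.1 to the independent case.

## 6 Lower bounds

An algorithm is *$(\varepsilon,\delta)$-correct* if, on every tie-free game, the probability that it stops with $\|\hat\pi-\pi\|_\infty>\varepsilon$ is at most $\delta$. This is weaker than the guarantee of Theorem 4.1.

It is *comparison-certifying* if, on stopping, it also declares directions for some edges, subject to two conditions:

- On every tie-free game, the probability of any wrong declaration is at most $\delta$.
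- Every tie-free game consistent with the declarations has $\|\hat\pi-\pi\|_\infty\le\varepsilon$.

Both ResponseGraphUCB and RankingUCB are of this kind. A run that never stops counts as infinitely long.

**Theorem 6.1.** For $n\ge C$ and $\Delta\le1/(4n)$, there is a $\Delta$-spread two-player $n\times n$ game, so that $N=2n^2$, with payoffs in $[1/4,3/4]$ and a single sink component, for which the following holds. Take $\zeta=0$, independent Bernoulli outcomes, $\delta\le1/100$ and $C(\log n)/n\le\varepsilon\le c$. Each statement below holds with probability at least $1/2$.

- **(a)** If $\tau\ge C\varepsilon\Delta/\sqrt N$, then $W(x,U_\tau)>\varepsilon$.
- **(b)** Any given $(\varepsilon,\delta)$-correct algorithm plays some profile at least $cN/(\varepsilon^2\Delta^2\log^2N)$ times.
- **(c)** Any given comparison-certifying algorithm plays at least $cN^{3/2}/(\varepsilon\Delta^2)$ matches.
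- **(d)** Any given algorithm that returns the response graph, with error probability at most $\delta$ on every tie-free game, plays some profile at least $cN^2/\Delta^2$ times.

The proof is in Appendix D.

## 7 Conclusions

In smoothed games, an accurate infinite-α ranking can be certified well before the response graph is known. At constant accuracy and up to logarithms, the worst-case saving is a factor of $N$ in matches per profile and at least $\sqrt N$ in total matches.

Three questions remain open. The bound in Theorem 6.1(c) is not proved for arbitrary adaptive algorithms, which might do better by testing many edges jointly. The bounds are tight in terms of $N$ and $\Delta$, but in terms of the noise scale $\sigma$ of Section 2 the sample bounds differ by a factor of $n^2$, because the hard instance has $\sigma=2\Delta$. Finally, the results do not cover finite α, nor its limit in games with several sink components, where payoff magnitudes matter.

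# Appendices

## A Related work

The closest work is [2], from which we take the problem, the edge-elimination scheme and the ranking intervals. Rashid et al. [3] observe that ResponseGraphUCB spends matches on irrelevant comparisons and does not use ranking uncertainty when sampling. They propose an information-gain method with asymptotic regret guarantees. Du et al. [4] reduce the number of observed entries for two-player games of low rank. Pieroth and Bichler [5] study the mean of α-Rank under a prior on payoffs. Our random model follows smoothed analysis [6, 7].

Optimizing a stationary distribution over uncertain links is studied in [8, 9], and the linear program in Appendix C follows the approach of [9]. Lemma B.1(ii) is a form of [2, Theorem 5.1] for general rewards. Lemma B.1(i) is the outmap bijection known for completely unimodal functions and unique sink orientations [10, 11]. The connection between these orientations and Markov decision processes is also known; see [12]. The new step is to use the bijection as a change of variables, which gives the law of the extremal graphs and hence statistical guarantees.

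Square-root bounds for monotone functions and shifted product measures are classical [13, 14]. Phased elimination comes from [15]. The lower bounds use the standard bandit change of measure [16] and moment matching as in [17].

## B Proofs of results from Section 5

### B.1 Proof of Theorem 5.2

We first establish a deterministic lemma.

**Lemma B.1.** Fix $r$ and let $f(z)=\sum_s\pi_z(s)r(s)$. There is a map $y:\{\pm1\}^E\to\{\pm1\}^E$ such that, for all $x$ and $U$:

- (i) The map $z\mapsto y_U(z)=(y_e(z))_{e\in U}$ is a bijection from $[x]_U$ to $\{\pm1\}^U$.
- (ii) The element with $y_U\equiv1$ maximizes $f$ on $[x]_U$, and the element with $y_U\equiv-1$ minimizes it.

*Proof.* Suppose first that $\zeta>0$. Write the generator of orientation $z$ as

$$(Q_zh)(u)=\sum_vq^z_{uv}\,(h(v)-h(u)).$$

By irreducibility, the equation $Q_zh_z=f(z)-r$ has a solution, unique up to an additive constant. For $e=(u,v)$, put $\psi_e(z)=1$ if $h_z(v)\ge h_z(u)$, and $\psi_e(z)=-1$ otherwise. Define $y_e(z)=z_e\psi_e(z)$.

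(i) Suppose distinct $z,z'\in[x]_U$ have $y_U(z)=y_U(z')$. Then $\psi_e(z)\ne\psi_e(z')$ on every edge where $z$ and $z'$ differ. For either ordering $u,v$ of the endpoints of such an edge, let $d=h_z(v)-h_z(u)$ and $d'=h_{z'}(v)-h_{z'}(u)$. These satisfy $dd'\le0$ and are not both zero. Hence

$$q^z_{uv}d-q^{z'}_{uv}d'=\tilde q_{uv}(d-d'),\qquad\text{where }\ \tilde q_{uv}=\frac{q^z_{uv}|d|+q^{z'}_{uv}|d'|}{|d|+|d'|}>0.$$

On all other edges the same identity holds with $\tilde q_{uv}=q^z_{uv}$. These rates define an irreducible generator $\tilde Q$ with

$$\tilde Q(h_z-h_{z'})=f(z)-f(z').$$

Averaging against the stationary distribution of $\tilde Q$ shows that the right side is zero. So $h_z-h_{z'}$ is constant and $\psi(z)=\psi(z')$, a contradiction. The map is therefore injective, and hence bijective.

(ii) If $y_U(z)\equiv1$, each edge in $U$ points to an endpoint with the weakly larger value of $h_z$. For any $z'\in[x]_U$ we then have

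$$Q_{z'}h_z\le Q_zh_z=f(z)-r$$

at every profile. Averaging against $\pi_{z'}$ gives $0\le f(z)-f(z')$. For $y_U\equiv-1$ the inequalities are reversed.

For $\zeta=0$, note that there are finitely many possible maps $y$, so one of them occurs along a sequence $\zeta\downarrow0$. It satisfies (i), and (ii) passes to the limit. ∎

*Proof of Theorem 5.2.* By (i), applied to $B$, the vector $y_B(x)$ is uniform. Choose $x^\pm$ as in (ii), and let $z$ be a possible value of $x$. Given $U$, we have $x^\pm=z$ exactly when $x\in[z]_U$ and $y_U(z)\equiv\pm1$. Thus

$$\mathbb P(x^\pm=z\mid U)=2^{|U|-|B|}\,\mathbf 1\{y_U(z)\equiv\pm1\}=2^{-|B|}\prod_{e\in U}(1\pm y_e(z)).$$

Averaging over $U$ gives the stated densities. ∎

### B.2 Proof of Theorem 5.1

We treat independent edges first, and then reduce to that case.

**Lemma B.2.** Let $(x,U)$ be as in Theorem 5.2. Put $V=\sum_e\theta_e^2$ and $m=2\log|S|$. For $0<\varepsilon\le1$,

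$$\mathbb P\big(\max\{W(x,U),D(x,U)\}>\varepsilon\big)\le7\sqrt{mV}/\varepsilon.$$

*Proof.* We may assume $mV\le1$. Note that $m\ge2$, since $|S|\ge4$.

We use Bonami's inequality [13, Chapter 9]: if $g=\sum_J\hat g(J)\prod_{e\in J}y_e$ is a multilinear polynomial in independent fair signs and $m\ge2$, then $\|g\|_m^2\le\sum_J(m-1)^{|J|}\hat g(J)^2$. For every reward $r$, this gives

$$\|L^\pm(x)-1\|_m^2\le e^{mV}-1\le2mV.$$

Orthogonality also gives $\|L^\pm(x)-1\|_2^2\le e^V-1\le2V$.

Let $L_s^\pm$ be the densities for $r=\mathbf 1_s$. Since $\pi_x$ is a probability vector,

$$\mathbb EW=\mathbb E\sum_s\pi_x(s)\big(L_s^+(x)-L_s^-(x)\big)\le\mathbb E\max_s|L_s^+(x)-L_s^-(x)|\le2|S|^{1/m}\sqrt{2mV}\le5\sqrt{mV}.$$

Now take $r=\mathbf 1_s-\mathbf 1_t$. If $\{s,t\}$ is counted by $D$, then $\operatorname{sign}f(x^+)-\operatorname{sign}f(x^-)\ge1$. This difference is always nonnegative, so the pair is counted with probability at most

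$$\mathbb E\big[\operatorname{sign}f(x)\,(L^+(x)-L^-(x))\big]\le2\sqrt{2V}\le2\sqrt{mV}.$$

Hence $\mathbb E[W+D]\le7\sqrt{mV}$, and Markov's inequality finishes the proof. ∎

**Lemma B.3.** Consider a $\Delta$-spread game and $0<\tau\le\Delta$. Put $\kappa^2=N(\tau/\Delta)^2\log_2(2\Delta/\tau)$. On an enlarged probability space there is a σ-field $\mathcal G$, with a $\mathcal G$-measurable edge set $B$ and numbers $\theta_e$, such that conditionally on $\mathcal G$ the pair $(x,U_\tau\cap B)$ is as in Theorem 5.2. Moreover,

$$\mathbb E\sum_{e\in B}\theta_e^2\le96\kappa^2,\qquad\mathbb P(U_\tau\not\subseteq B)\le25\kappa^2.$$

*Proof.* **Construction.** Let $\eta=\tau/\Delta$, $J=\lfloor\log_2(1/\eta)\rfloor$ and $\omega_i=2^{-i}\Delta$ for $0\le i\le J$. Draw $\xi$ uniformly from $[0,\Delta)$, independently of everything else. The *level-$i$ cells* are the intervals $\xi+\omega_i[j,j+1)$ for $j\in\mathbb Z$. They form nested partitions of $\mathbb R$.

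Independently for each $a$, draw $Y_a$ uniformly from $[0,p_a(Z_a)]$, so that $(Z_a,Y_a)$ is uniform under the graph of $p_a$. Call $a$ *flat at level $i$* if $Y_a\le\inf_Ip_a$, where $I$ is the level-$i$ cell containing $Z_a$.

A pair $a\sim b$ is *clean at level $i$* if both variables lie in the same cell, both are flat, and no other neighbour of either lies in that cell. Let $B$ consist of the edges whose pairs are clean at some level. Since cells are nested, these pairs are disjoint.

**Conditional law.** Reveal $\xi$ and process the levels in order. At each level, reveal the cell and flatness of every variable not yet retired, and then retire the clean pairs. Cleanness can be decided from this information, because a retired variable is already known to lie in a different cell from each neighbour other than its partner. After level $J$, reveal the values of all unretired variables. Let $\mathcal G$ be generated by everything revealed.

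Given $\xi$, each transcript through level $J$ is an intersection of events that each concern a single $(Z_a,Y_a)$. For a variable retired in cell $I$, this event is a rectangle with base $I$ lying under the graph of $p_a$. Given $\mathcal G$, the retired variables are therefore independent and uniform on their cells.

The direction of each edge outside $B$ is determined by $\mathcal G$: either both its values are revealed, or they are known to lie in different cells. For an edge in $B$, the two variables are independent and identically distributed. Its direction is thus a fair sign, independent of its gap. If it retires at level $i$, then

$$\theta_e:=\mathbb P(e\in U_\tau\mid\mathcal G)\le2\tau/\omega_i.$$

**A counting bound.** Call an ordered pair of neighbours $(a,b)$ *$\omega$-obstructed* if either

- $Y_a>\inf_{|z-Z_a|\le\omega}p_a(z)$, or
- some neighbour of $a$ other than $b$ lies within $\omega$ of $Z_a$.

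This notion does not involve $\xi$. A pair that shares a level-$i$ cell but is not clean at that level is $\omega_i$-obstructed in at least one order.

By condition 3, the first alternative has probability

$$\int\Big(p_a(z)-\inf_{[z-\omega,z+\omega]}p_a\Big)dz\le2\omega\operatorname{TV}(p_a)\le4\omega/\Delta.$$

Now condition on $(Z_a,Y_a)$ and use independence together with condition 2. The expected number of $\omega$-obstructed ordered pairs with $|Z_a-Z_b|\le\lambda$ is at most

$$N\cdot\frac{2\lambda}\Delta\Big(\frac{4\omega}\Delta+\frac{2\omega}\Delta\Big)=\frac{12N\lambda\omega}{\Delta^2}. \tag{2}$$

**The sum of squares.** At most $N/2$ pairs retire at level 0, and they contribute at most $2N\eta^2$. A pair retiring at level $i\ge1$ has gap at most $\omega_i$ and is $\omega_{i-1}$-obstructed. By (2), the expected contribution of level $i$ is at most

$$\frac{24N\omega_i^2}{\Delta^2}\cdot\frac{4\tau^2}{\omega_i^2}=96N\eta^2.$$

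Summing over the $J+1\le\log_2(2/\eta)$ levels proves the first bound.

**Missed edges.** An edge of $U_\tau\setminus B$ falls into one of three cases.

- Its variables lie in different cells at level 0. Given the variables, this has probability at most $\eta$. By (1), the expected count is at most $N\eta^2$.
- They are first separated at a level $1\le i\le J$. The pair is then $\omega_{i-1}$-obstructed. Given all the $(Z_a,Y_a)$, separation at level $i$ has probability at most $\tau/\omega_i$. By (2), the expected count is at most $24N\eta^2$ per level.
- They share a cell at level $J$. The pair is then $\omega_J$-obstructed, and $\omega_J<2\tau$. By (2), the expected count is at most $24N\eta^2$.

The total is at most $25(J+1)N\eta^2\le25\kappa^2$. ∎

*Proof of Theorem 5.1.* We may assume $\kappa\le1$, since otherwise the bound is trivial. Apply Lemma B.2 conditionally on $\mathcal G$, and then Jensen's inequality. The probability in question is at most

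$$25\kappa^2+\frac{7\sqrt{96m}\,\kappa}{\varepsilon}\le\frac{C\kappa\sqrt{\log N}}{\varepsilon}.\qquad∎$$

## C Proofs of results from Sections 3 and 4

For a sufficiently small constant $c$, put

$$\tau_*=\frac{c\,\varepsilon\beta\Delta}{\sqrt N\,\log(N/(\varepsilon\beta))}.$$

By Theorem 5.1, with probability at least $1-\beta/2$,

$$\max\{W(x,U_{\tau_*}),D(x,U_{\tau_*})\}\le\varepsilon. \tag{3}$$

*Proof of Theorem 3.1.* The hypothesis gives $\ell\ge8\tau_*^{-2}\log(2N/\delta)$. With probability at least $1-\delta$, every empirical payoff is then within $\tau_*/2$ of its mean. In that case the empirical response graph lies in $[x]_{U_{\tau_*}}$, and (3) applies. ∎

*Proof of Theorem 4.1.* Let $\mathcal E$ be the event that, for every $i$ and every payoff, the average of the first $\ell_i$ outcomes is within $\rho_i$ of its mean. It fails with probability at most $\sum_i\delta/(2i^2)<\delta$.

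On $\mathcal E$, every recorded direction is correct, so $[\hat x]_U=[x]_U$ and any returned estimate is $\varepsilon$-accurate. Also $U\subseteq U_{4\rho_i}$ after phase $i$, so the algorithm stops.

The stopping test requires the extremes of $f$ on $[\hat x]_U$ for the rewards $\mathbf 1_s$ and $\mathbf 1_s-\mathbf 1_t$. For $\zeta>0$, optimize $\sum_s\mu(s)r(s)$ over probability vectors $\mu$ and net edge flows that are conserved at every profile. For $e=(u,v)\notin U$, require the net flow from $u$ to $v$ to equal

$$(1-\zeta)\mu(u)-\zeta\mu(v)\quad\text{or}\quad\zeta\mu(u)-(1-\zeta)\mu(v),$$

according to the direction of $e$. For $e\in U$, allow any value between the two.

This is a linear program. Its feasible $\mu$ are the stationary distributions of chains with rates $(q_e,1-q_e)$ on the edges of $U$, where $q_e\in[\zeta,1-\zeta]$. The proof of Lemma B.1(ii) applies unchanged to these chains, so the optimum is attained by an orientation.

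For $\zeta=0$, Cramer's rule expresses each perturbed value $f(z)$ as a ratio of integer polynomials in $\zeta$, of degree at most $|S|$ and polynomial coefficient length. The order of these values is therefore the same for all $0<\zeta\le2^{-\operatorname{poly}(N)}$. Find an optimal orientation at such a $\zeta$ by fixing edges one at a time, and evaluate its limit. ∎

*Proof of Theorem 4.2.* Let $i_*$ be the first phase with $4\rho_i\le\tau_*$, so that $\rho_{i_*}>\tau_*/8$. On $\mathcal E$ and (3), the algorithm stops by phase $i_*$. Each profile is then played at most $\ell_{i_*}=\tilde O(\tau_*^{-2})$ times.

On $\mathcal E$, phase $i\ge2$ plays only endpoints of edges in $U_{8\rho_i}$. The total number of matches is therefore at most

$$T=|S|\ell_1+\sum_{i=2}^{i_*}2|U_{8\rho_i}|\,\ell_i.$$

By (1), $\mathbb ET=\tilde O(N/(\Delta\tau_*))$. Markov's inequality gives $T\le2\,\mathbb ET/\beta$ with probability at least $1-\beta/2$. Substituting $\tau_*$ proves both bounds. ∎

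## D Proof of Theorem 6.1

We build a game with two blocks in which each of order $n^2$ random edges changes the log-odds between the blocks by order $1/n$.

### D.1 The construction

Let $w=\lfloor n/40\rfloor$ and $R=16w$. The two blocks use disjoint rows and columns. Each block has:

- one *hub row*, $R$ *base rows*, and *stage rows* $1,\dots,w+3$;
- one *launch column*, one *collector column*, and $4w$ *track columns*, split into classes 0 and 1 of size $2w$.

For a track column $j$, the profile $(t,j)$ is an *exit* of stage row $t$ if the class of $j$ is $t\bmod2$. Otherwise it is an *entry*.

The column player's preferences within each row begin as follows, best first.

- Hub row: the launch column, then the collector column.
- Base row: the collector column, then the track columns.
- Stage row: its exits, then its entries. In row 1, the launch column is appended. In row $w+3$, the other block's collector column is placed first.

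The row player's preferences within each column begin as follows.

- Launch column: stage row 1, then the hub row.
- Collector column: the hub row, the base rows, then the other block's row $w+3$.
- Track column: the base rows, then the stage rows in increasing order, except at gates.

A *gate* at stage $t\le w+2$ is the edge between an exit $(t,j)$ and the entry $(t+1,j)$. It is *open* if their order is swapped, so that it points to row $t+1$. Distinct gates have no common endpoint. At each stage $2\le t\le w+1$, designate $w$ of the $2w$ gates as *random*. All other gates are open. Each block thus has $w^2$ random gates.

In every row and column, unlisted profiles come below listed ones. In each column, unused rows come last. All remaining orders are fixed arbitrarily.

To realize these preferences, assign to the positions in each row or column disjoint intervals of length $2\Delta$ in $[1/4,3/4]$, in the required order. The two ends of a random gate share one interval. Draw all payoffs independently and uniformly from their intervals. The resulting game is $\Delta$-spread, and the random gates are open independently with probability $1/2$.

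Every listed profile appears in both its row list and its column list, so the walk never leaves the listed profiles. It can reach them from every other profile.

Call the profile (hub row, collector column) the *hub* of its block. The walk leaves a hub at rate 1, passes through the launch column, and arrives at a uniformly random track column of stage row 1. It then either falls into a base row and returns to the same hub, or leaves row $w+3$ for the other block's collector column and reaches the other hub. Let $H_1,H_2>0$ be the probabilities of the second outcome for the two blocks.

There is therefore a single sink component. Balancing the transitions between the hubs $s_1$ and $s_2$ gives

$$F:=\log H_1-\log H_2=\log\frac{\pi(s_2)}{\pi(s_1)}. \tag{4}$$

Between hubs, the walk spends mean time at most 1 in each of five places: the two launch profiles, the track columns of the stage rows, the track columns of the base rows, and a collector column. Hence

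$$\pi(s_1)+\pi(s_2)\ge1/6. \tag{5}$$

### D.2 The effect of a gate

**Lemma D.1.** Whatever the states of the other random gates, opening a random gate of block $i$ increases $\log H_i$ by an amount in $[1/(128w),\,96/w]$.

*Proof.* Write $H=H_i$, and let the gate join $u=(t,j)$ to $v=(t+1,j)$. Give it forward rate $\xi\in[0,1]$ and backward rate $1-\xi$.

Consider the walk on the track columns of the stage rows, started uniformly in row 1 and killed when it leaves this set. Call departure to the other block *success*. Let $G$ be the vector of expected occupation times and $h$ the vector of success probabilities. Differentiating the inverse of the killed generator gives

$$\frac{dH}{d\xi}=(G(u)+G(v))\,(h(v)-h(u)). \tag{6}$$

Every state jumps to the base rows at rate $R$ and has total jump rate at most $2R$. Call a jump from row $t$ to row $t+1$ a *crossing*. Crossings are the only way to reach later rows from rows $1,\dots,t$. They occur at rate at most 1, and the mean remaining lifetime is at most $1/R$. So the expected number of crossings from any state is at most $1/R$.

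*Occupation times.* Let $g$ be the total of $G$ over row $t$, and let $\phi\le g$ be the expected number of crossings. The total of $G$ over later rows is at most $\phi/R\le g/R$.

An exit of row $t$ receives flow only from row $t$ and later rows, so its occupation time is at most $(g+g/R)/R\le2g/R$. The $2w$ exits therefore account for at most $g/4$, and the entries for at least $3g/4$. Every entry jumps to every exit at rate 1. Thus each exit $u'$ of row $t$ satisfies

$$\frac g{4R}\le G(u')\le\frac{2g}R.$$

At least $w$ of the $2w$ gates at this stage are open, so $wg/(4R)\le\phi\le4wg/R$.

*Success probabilities.* Let $a$ be the maximum of $h$ over the entries of row $t+1$, and let $X$ be the sum of $h$ over its exits. On rows $1,\dots,t$ we have $h\le a/R$.

Apart from being killed, an entry of row $t+1$ jumps only within its row or to earlier rows, and it jumps to every exit of its row. The harmonic equation at a maximizing entry gives

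$$Ra\le X+2wa+(w+2)a/R,$$

so $a\le2X/R$. The equation at any entry gives $h\ge X/(2R)\ge a/4$ there.

*Conclusion.* The probability of at least one crossing lies between $\phi/(1+1/R)\ge\phi/2$ and $\phi$. Hence

$$\frac{wga}{32R}\le H\le\frac{4wga}R.$$

In (6), the first factor lies in $[g/(4R),3g/R]$ and the second in $[a/8,a]$. Therefore $d\log H/d\xi\in[1/(128w),96/w]$. Integrating over $\xi$ proves the lemma. ∎

By symmetry, $\mathbb EF=0$. Lemma D.1 and the Efron–Stein inequality give $\operatorname{Var}F\le\frac14\cdot2w^2(96/w)^2=4608$. Thus $|F|\le700$ with probability at least $0.99$.

On this event, (4) and (5) bound both hub masses below by an absolute constant. So there is a constant $C_1\ge1$ such that, for $\varepsilon\le c$ and any two settings $x,x'$ of the random gates,

$$|F(x)|\le700\ \text{ and }\ |F(x')-F(x)|\ge C_1\varepsilon\quad\Longrightarrow\quad\|\pi_x-\pi_{x'}\|_\infty>2\varepsilon. \tag{7}$$

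### D.3 Parts (a), (c) and (d)

Put $k=\lceil128C_1\varepsilon w\rceil$ and $\tau_0=10k\Delta/w^2$. Our assumptions make $k$ larger than any prescribed constant and give $\tau_0\le\Delta$.

For $\tau\le\Delta$, a random gate has gap at most $\tau$ with probability at least $\tau/(2\Delta)$. So with probability at least $0.98$, we have $|F|\le700$ and block 1 has a set $\Gamma$ of $4k$ random gates with gaps at most $\tau_0$. Fix such a game.

Any $2k$ gates of $\Gamma$ include $k$ in the same state. By Lemma D.1 and (7), reversing those $k$ gates changes some score by more than $2\varepsilon$. This proves (a).

For (c), note that a random gate is reversed by swapping its two payoffs, which changes no other edge direction. A run that stops with only correct declarations must therefore declare more than $2k$ gates of $\Gamma$.

For $e\in\Gamma$, let $A_e$ be the event that the algorithm stops, declares the true direction of $e$, and has played each endpoint of $e$ at most $c_1/\tau_0^2$ times. In the game with the two payoffs of $e$ swapped, this declaration is wrong, so the event has probability at most $\delta$ there.

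The event depends on at most $c_1/\tau_0^2$ outcomes from each of the two changed distributions. Each such outcome contributes at most $6\tau_0^2$ to the Kullback–Leibler divergence. For a small constant $c_1$, Pinsker's inequality gives $\mathbb P(A_e)\le0.02$ in the original game.

By Markov's inequality, fewer than $k$ of the events $A_e$ occur with probability at least $0.92$. So with probability at least $0.91$, the algorithm either never stops or plays at least

$$k\cdot\frac{c_1}{\tau_0^2}=\frac{c_1w^4}{100k\Delta^2}\ge\frac{cN^{3/2}}{\varepsilon\Delta^2}$$

matches. This proves (c).

For (d), some random gate has gap at most $\tau_1=10\Delta/w^2$ with probability at least $1-e^{-5}$. By the same swap argument, the algorithm returns the correct graph within $c_1/\tau_1^2$ plays of each endpoint with probability at most $0.02$. It returns a wrong graph with probability at most $0.01$. Since $c_1/\tau_1^2\ge cN^2/\Delta^2$, part (d) follows.

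### D.4 Part (b)

We construct a second random game that has a different ranking but produces almost the same data.

Choose an odd integer $L\in[2\log_2w+8,\,2\log_2w+10]$. For a large constant $C_2$, put

$$\theta=\frac{C_2\varepsilon L}w,\qquad\tau=2\theta\Delta,\qquad\ell=\Big\lfloor\frac1{12\tau^2}\Big\rfloor.$$

Our assumptions ensure that $\varepsilon w\ge L$ and $\tau\le\Delta/2$.

For a random gate of block 1, let $Z_u$ and $Z_v$ be the row player's payoffs at its exit and its entry. The gate is open when $Z_v>Z_u$. *Mark* it if $Z_u$ lies in the middle half of its interval and $|Z_v-Z_u|\le\tau$. Gates are marked independently with probability $\theta$. With probability at least $0.99$, the number $m$ of marks satisfies

$$m\ge C_2\varepsilon Lw/2\ge C_2L^2/2.$$

Condition on such a set of marks and on all payoffs except the $Z_v$ of marked gates. The marked differences $(Z_v-Z_u)/\tau$ are then independent and uniform on $[-1,1]$.

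**The second game.** The $L$-point Gauss–Legendre rule is a symmetric probability measure on $(-1,1)$ that matches the uniform moments through degree $2L-1$. Its mass at zero is

$$\Big(\sum_{i<L}(2i+1)P_i(0)^2\Big)^{-1}\ge\frac1L,$$

where $P_i$ is the Legendre polynomial. The inequality holds because the first term of the sum is 1, the odd terms vanish, and $P_i(0)^2\le1/(i+1)$ for even $i$.

Form the second game by drawing each marked $(Z_v-Z_u)/\tau$ independently from this measure, shifted to the right by a sufficiently small positive amount. This game is almost surely tie-free. Each marked gate is now open with probability at least $1/2+1/(2L)$, and no other edge direction changes.

**The rankings differ.** Let $F'$ be the value of $F$ in the second game. By Lemma D.1, the conditional mean of $F'$ exceeds that of $F$ by at least $m/(256Lw)$. Each has conditional variance at most $48^2m/w^2$. For large $C_2$, Chebyshev's inequality shows that under any coupling of the two conditional laws,

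$$F'-F\ge\frac m{512Lw}\ge C_1\varepsilon$$

with probability at least $0.98$.

**The data agree.** Fix a marked gate and write $p=Z_u$. The likelihood ratio of $\ell$ Bernoulli$(p+d)$ outcomes $X_i$ relative to Bernoulli$(p)$ outcomes is

$$\sum_{I\subseteq[\ell]}d^{|I|}\prod_{i\in I}\frac{X_i-p}{p(1-p)}.$$

The products are orthogonal, with squared norms at most $6^{|I|}$. The two laws of $d=Z_v-Z_u$ have equal moments below degree $2L$ before the shift. The squared $L^2$ distance between the two averaged likelihood ratios is therefore at most

$$\sum_{i\ge2L}\binom\ell i6^i(2\tau^i)^2\le4\sum_{i\ge2L}2^{-i}=8\cdot4^{-L}.$$

The total variation distance is thus at most $\sqrt2\cdot2^{-L}$, and it stays below $2^{1-L}$ after a small enough shift. Summed over at most $w^2$ marked gates, it is less than $0.01$. We can therefore couple the two games so that the first $\ell$ outcomes at every profile coincide with probability at least $0.99$.

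Run the algorithm on both games with the same internal randomness. Outside events of total probability $0.05$, the data coincide and, by (7), the two score vectors are more than $2\varepsilon$ apart. If the algorithm then stops within $\ell$ plays of every profile, it returns the same estimate for both games and errs on at least one.

It therefore stops this early with probability at most $0.05+2\delta\le0.07$. Otherwise it plays some profile at least

$$\ell+1>\frac1{12\tau^2}\ge\frac{cN}{\varepsilon^2\Delta^2\log^2N}$$

times, which proves (b). ∎
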